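\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ASV}{\ensuremath{\mathsf{ASV}_{\mathrm{bt}}}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\samp}{\stackrel{\$}{\leftarrow}}

\title{A Short Privacy Proof for\\ Adaptive Sparse Vector with Between Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barthe, Fong, Gaboardi, Gr\'egoire, Hsu and Strub (CCS 2016) study a Sparse
Vector algorithm that reports up to $M$ adaptively chosen queries whose noisy
answers fall between two thresholds. The thresholds are perturbed only once,
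and the query noise grows like $\sqrt{M}$. Their main theorem states that, for
$\epsilon,\delta\in(0,1)$, the algorithm is $(\epsilon,\delta)$-differentially
private if the queries are integer-valued and $1$-sensitive and the thresholds
are far enough apart.

We give a short, self-contained proof of this theorem, with the same noise and
a smaller required gap between the thresholds. The proof invokes no
composition theorem, approximate lifting or concentration inequality. It rests
on a geometric series and on a convexity inequality for a single biased coin,
which we multiply along the transcript.
\end{abstract}

\section{Introduction}

\emph{Differential privacy}~\cite{DMNS06} limits how much one person's data
can influence the output of a computation. Answering more queries usually
requires more noise. The \emph{Sparse Vector} technique~\cite{DNRRV09,DR14} is
an important exception: it screens an arbitrarily long stream of queries, with
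noise that depends only on the number $M$ of queries that it may select.

Barthe et al.~\cite{BFGGHS16} consider a version called \ASV, built on the
Between Thresholds test of Bun, Steinke and Ullman~\cite{BSU17}. Their main
theorem says that query noise proportional to $\sqrt M$ suffices. This is the
rate of \emph{advanced composition}~\cite{DRV10}, but that theorem does not
apply directly, because all rounds share one secret perturbation of the
thresholds. Their argument rewrites the program as two nested loops, analyzes
the inner loop with an optimal subset coupling, and treats the outer loop by
extending advanced composition to approximate liftings.

We work directly with the probability of a transcript. Once the threshold
noise is fixed, each round is a coin flip that selects the query (a
\emph{hit}) or does not (a \emph{miss}). Cohen, Lyu, Nelson, Sarl\'os and
Stemmer~\cite{CLNSS23} used this view to obtain a square-root bound for a
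related algorithm, through what they describe as delicate calculations. Our
main observation is that the bound needed for such coins follows from a few
lines of convexity.

After stating the theorem (\S\ref{sec:example}) and fixing notation
(\S\ref{sec:background}), we proceed in three steps.
\begin{itemize}
\item Removing two points from the ends of a long interval barely changes its
  Laplace mass, or that of its complement (\S\ref{sec:intervals}).
\item For two coins whose biases are related in this way, a third coin absorbs
  a power of their likelihood ratio, exactly on a miss and up to a
  second-order factor on a hit (\S\ref{sec:coins}).
\item Shifting the threshold noise by one and summing over its values gives
  the theorem (\S\ref{sec:privacy}).
\end{itemize}
We compare with earlier arguments in \S\ref{sec:related} and conclude in
\S\ref{sec:conclusion}. Our subject is the privacy theorem; the program logic
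of~\cite{BFGGHS16} is a separate contribution, which we do not revisit.

\section{Main example}\label{sec:example}

Fix an adjacency relation on databases.

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $F$ is \emph{$(\epsilon,\delta)$-differentially
private} if
\[
  \Pr[F(d)\in E]\le e^{\epsilon}\Pr[F(d')\in E]+\delta
\]
for all adjacent $d,d'$ and all sets $E$ of outputs.
\end{definition}

A \emph{query} $q$ maps databases to integers. It is \emph{$1$-sensitive} if
$|q(d)-q(d')|\le1$ for all adjacent $d,d'$. For $v\in\ZZ$ and $\eta>0$, the
\emph{discrete Laplace distribution} $\Lap_\eta(v)$ gives each $z\in\ZZ$ a
mass proportional to $e^{-\eta|z-v|}$.

Figure~\ref{fig:asv} shows the algorithm. The queries come from a stateful,
possibly randomized adversary $\mathcal A$, whose only access to the database
and the noise is through the lists $l$ passed to it.

\begin{figure}[ht]
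\[
\begin{array}{l}
\ASV(a,b,M,N,d):=\\
\quad i\leftarrow 0;\ l\leftarrow[\,];\\
\quad u\samp\Lap_{\epsilon/2}(0);\\
\quad A\leftarrow a-u;\ B\leftarrow b+u;\\
\quad \mathsf{while}\ i<N\wedge |l|<M\ \mathsf{do}\\
\qquad q\leftarrow\mathcal A(l);\\
\qquad S\samp\Lap_{\epsilon'/3}(q(d));\\
\qquad \mathsf{if}\ A\le S\le B\ \mathsf{then}\ l\leftarrow i::l;\\
\qquad i\leftarrow i+1;\\
\quad \mathsf{return}\ l
\end{array}
\]
\caption{The algorithm \ASV{} of Barthe et al.~\cite{BFGGHS16}}
\label{fig:asv}
\end{figure}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, and let $M\ge1$ and $N\ge0$ be integers.
Suppose that
\[
  \epsilon'=\frac{\epsilon}{4\sqrt{2M\ln(2/\delta)}}
  \qquad\text{and}\qquad
  b-a\ge\frac{5}{\epsilon'}+\frac4\epsilon\ln(2/\delta).
\]
Then \ASV{} is $(\epsilon,\delta)$-differentially private against every
adversary that asks only $1$-sensitive queries.
\end{theorem}

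Theorem~2 of~\cite{BFGGHS16} is the same statement with
$(6/\epsilon')\ln(4/\epsilon')$ in place of $5/\epsilon'$. Since
$2M\ln(2/\delta)>1$, we have $\epsilon'<1/4$. Their hypothesis therefore
implies ours, and Theorem~\ref{thm:main} contains their result.

\section{Background}\label{sec:background}

\subsection{Mathematical preliminaries}

We use the bound $1-e^{-x}\le x$, the convexity of $z\mapsto z^\lambda$ on
$(0,\infty)$ for $\lambda\ge1$, and the convexity of the exponential in the
form
\begin{equation}\label{eq:convex}
  e^{\theta x}-1\le\theta\,(e^x-1)\qquad(0\le\theta\le1).
\end{equation}
By the triangle inequality, $\mu=\Lap_\eta(0)$ satisfies
\begin{equation}\label{eq:shift}
  \mu(z\pm j)\ge e^{-\eta j}\mu(z)\qquad(z,j\in\ZZ,\ j\ge0).
\end{equation}

\subsection{Coin processes}

Fix $M$ and $N$. Call a bit string \emph{live} if it has fewer than $N$ bits
and fewer than $M$ ones. A \emph{coin process} assigns a bias $p(h)\in(0,1)$
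to every live string $h$. It starts from the empty string. While the current
string $h$ is live, it appends $1$ with probability $p(h)$ and $0$ otherwise.

The final string is the \emph{transcript}. It has at most $M$ ones, and its
probability is the product of the factors $p(h)$ or $1-p(h)$ met along the
way. All coin processes have the same finite set of possible transcripts.

We will compare processes whose biases are related as follows.

\begin{definition}
For $\kappa>0$, a pair $(p,p')$ is \emph{$\kappa$-admissible} if
\[
  0<p'\le p<1,\qquad p\le e^{\kappa}p',\qquad 1-p'\le e^{\kappa}(1-p).
\]
\end{definition}

\section{Nested intervals}\label{sec:intervals}

The hit probabilities in the two runs of \ASV{} will be the Laplace masses of
two nested intervals. One estimate controls both the intervals and their
complements.

\begin{lemma}\label{lem:intervals}
Let $\kappa>0$ and $\mu=\Lap_{\kappa/3}(0)$. Let $I'\subseteq I$ be finite
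intervals of integers with $|I'|\ge4/\kappa$ and $|I|=|I'|+2$. Then
$(\mu(I),\mu(I'))$ is $\kappa$-admissible.
\end{lemma}

\begin{proof}
Let $n=|I'|$. Suppose that a set $Z\subseteq\ZZ$ contains the $n$ integers
immediately to the left of an integer $z$, or the $n$ immediately to its
right. Then
\[
  \frac{\mu(Z)}{\mu(z)}
  \ge\sum_{j=1}^{n}e^{-j\kappa/3}
  =\frac{1-e^{-n\kappa/3}}{e^{\kappa/3}-1}
  \ge\frac{2/3}{e^{\kappa/3}-1}
  \ge\frac{1}{e^{\kappa/2}-1},
\]
by \eqref{eq:shift}, then $e^{-4/3}<1/3$, then \eqref{eq:convex} with
$\theta=2/3$ and $x=\kappa/2$. So adding $z$ to $Z$ multiplies its mass by at
most $e^{\kappa/2}$.

Two such additions turn $I'$ into $I$. Two such additions also turn
$\ZZ\setminus I$ into $\ZZ\setminus I'$, each extending one of the two
half-lines by a point. Hence $\mu(I)\le e^\kappa\mu(I')$ and
$1-\mu(I')\le e^\kappa(1-\mu(I))$. Finally, $0<\mu(I')\le\mu(I)<1$ because
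$\mu$ has full support.
\end{proof}

\section{Composition for coins}\label{sec:coins}

For admissible coins, a hit raises the log-likelihood ratio by at most
$\kappa$, and a miss does not raise it. This alone gives a privacy cost of
$M\kappa$. To do better, we must credit the amount by which misses
\emph{lower} the ratio. The next lemma does this within a single round.

\begin{lemma}[Third coin]\label{lem:coin}
Let $(p,p')$ be $\kappa$-admissible and let $\lambda\ge1$. There is an
$r\in(0,1)$ such that
\[
  (1-p)\Bigl(\frac{1-p}{1-p'}\Bigr)^{\lambda}=1-r
  \qquad\text{and}\qquad
  p\Bigl(\frac{p}{p'}\Bigr)^{\lambda}\le e^{2\lambda^2\kappa^2}\,r .
\]
\end{lemma}

\begin{proof}
Put $x=\lambda\ln\frac{p}{p'}$ and $y=\lambda\ln\frac{1-p'}{1-p}$; both lie in
$[0,\lambda\kappa]$. The required equality defines
$r=1-(1-p)e^{-y}\in[p,1)$. By convexity of $z\mapsto z^\lambda$,
\[
  pe^{-x}+(1-p)e^{y}
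  =p\Bigl(\frac{p'}{p}\Bigr)^{\lambda}
   +(1-p)\Bigl(\frac{1-p'}{1-p}\Bigr)^{\lambda}
  \ge\bigl(p'+(1-p')\bigr)^\lambda=1,
\]
that is, $(1-p)(e^y-1)\ge p(1-e^{-x})$. Multiply this by $e^{-y}$, write
$\theta=e^{-x-y}\in(0,1]$, and apply \eqref{eq:convex}:
\[
  r-p=(1-p)(1-e^{-y})\ge p\,\theta\,(e^x-1)\ge p\,(e^{\theta x}-1).
\]
Thus $pe^{x}\le e^{(1-\theta)x}\,r$, and
$(1-\theta)x\le(x+y)x\le2\lambda^2\kappa^2$.
\end{proof}

The third coins form a coin process of their own, so the lemma extends to
whole transcripts by multiplication.

\begin{proposition}\label{prop:coins}
Let $P,P'$ be the transcript distributions of coin processes with biases
$p,p'$. Suppose that $(p(h),p'(h))$ is $\kappa$-admissible for every live $h$.
Then for all $\lambda\ge1$, $\alpha\ge0$ and sets $E$ of transcripts,
\[
  P(E)\le e^{\alpha}P'(E)+e^{2M\lambda^2\kappa^2-\lambda\alpha}.
\]
\end{proposition}

\begin{proof}
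For each live $h$, take $r(h)$ from Lemma~\ref{lem:coin}. Let $R$ be the
transcript distribution of the coin process with biases $r$. Along a
transcript $t$, multiply the lemma's equality at each $0$ and its inequality
at each $1$. There are at most $M$ ones, so
\[
  P(t)\Bigl(\frac{P(t)}{P'(t)}\Bigr)^{\lambda}\le e^{2M\lambda^2\kappa^2}R(t).
\]
Either $P(t)\le e^\alpha P'(t)$, or the left side is at least
$e^{\lambda\alpha}P(t)$. In both cases,
\[
  P(t)\le e^{\alpha}P'(t)+e^{2M\lambda^2\kappa^2-\lambda\alpha}R(t).
\]
Sum over $t\in E$ and use $R(E)\le1$.
\end{proof}

\section{Proving privacy for \texorpdfstring{\ASV}{ASVbt}}\label{sec:privacy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix adjacent databases $d,d'$ and write $L=\ln(2/\delta)$. The privacy
inequality is preserved by averaging over the adversary's randomness, so we
may assume that $\mathcal A$ is deterministic.

Record a $1$ for each round with $A\le S\le B$, and a $0$ for every other
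round. The string $h$ recorded so far determines all the lists passed to
$\mathcal A$, and hence the next query $q_h$. For a fixed database $d$ and
threshold noise $u$, the loop is therefore a coin process. Let $P_{d,u}$ be
its transcript distribution, and let $w=\Lap_{\epsilon/2}(0)$. The output is a
function of the transcript, so it suffices to prove
\begin{equation}\label{eq:goal}
  \sum_{u\in\ZZ} w(u)P_{d,u}(E)
  \le e^{\epsilon}\sum_{u\in\ZZ} w(u)P_{d',u}(E)+\delta
\end{equation}
for every set $E$ of transcripts.

\paragraph{The thresholds.}
Call $u$ \emph{good} if $u\ge-2L/\epsilon$. With
$k=\lceil2L/\epsilon\rceil$, the other values have total mass at most
\[
  \sum_{j\ge0}w(-k-j)=e^{-\epsilon k/2}\sum_{j\ge0}w(-j)\le e^{-L}=\delta/2 .
\]
Fix a good $u$, and set $A=a-u$ and $B=b+u$. Then $B-A\ge5/\epsilon'$. We
compare the run on $d$ with noise $u$ to the run on $d'$ with noise $u-1$,
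whose thresholds are $A+1$ and $B-1$.

\paragraph{One round.}
At a live string $h$, let $v=q_h(d)$ and $v'=q_h(d')$. The two runs record a
$1$ when their query noise, distributed as $\Lap_{\epsilon'/3}(0)$, falls in
\[
  I=\ZZ\cap[A-v,\;B-v]
  \qquad\text{and}\qquad
  I'=\ZZ\cap[A+1-v',\;B-1-v'],
\]
respectively. Since $\epsilon'<1/4$, we have $|I'|\ge B-A-3\ge4/\epsilon'$.
By sensitivity, $s=v-v'$ lies in $\{-1,0,1\}$, and $I'$ is $I$ with its lowest
$1+s$ and highest $1-s$ points removed. By Lemma~\ref{lem:intervals}, the two
biases at $h$ form an $\epsilon'$-admissible pair.

\paragraph{The loop.}
Apply Proposition~\ref{prop:coins} with $\kappa=\epsilon'$,
$\alpha=\epsilon/2$ and $\lambda=4L/\epsilon>1$. Because
$2M\epsilon'^2=\epsilon^2/(16L)$, the exponent
$2M\lambda^2\kappa^2-\lambda\alpha$ equals $L-2L=-L$. So for every good $u$,
\[
  P_{d,u}(E)\le e^{\epsilon/2}P_{d',u-1}(E)+\delta/2 .
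\]

\paragraph{Summing over the threshold noise.}
By \eqref{eq:shift}, $w(u)\le e^{\epsilon/2}w(u-1)$. Hence
\begin{align*}
  \sum_{u\in\ZZ}w(u)P_{d,u}(E)
  &\le\frac\delta2+\sum_{u\text{ good}}w(u)
     \Bigl(e^{\epsilon/2}P_{d',u-1}(E)+\frac\delta2\Bigr)\\
  &\le\delta+e^{\epsilon}\sum_{u\in\ZZ}w(u-1)P_{d',u-1}(E),
\end{align*}
which is \eqref{eq:goal}.
\end{proof}

\section{Related works}\label{sec:related}

Sparse Vector originates with Dwork et al.~\cite{DNRRV09}. Shifting the
threshold so that unselected queries cost nothing is the standard way to
analyze it~\cite{DR14}. Lyu, Su and Li~\cite{LSL17} survey its variants and
give a pure privacy bound, linear in $M$, without refreshing the threshold.
Between Thresholds is due to Bun, Steinke and Ullman~\cite{BSU17}, who treat a
single hit. We take from them the comparison of nested intervals. The bound on
$\mu(I)/\mu(I')$ in Lemma~\ref{lem:intervals} is a variant of their estimate,
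which has a discrete version in~\cite{BFGGHS16}.

The algorithm and the theorem are those of Barthe et al.~\cite{BFGGHS16}, and
we follow them in discarding the event that the noisy thresholds are too
close. Our proof dispenses with their program transformation, subset coupling
and appeal to advanced composition. The last of these needs care, because a
one-sided bound on likelihood ratios does not compose at a square-root rate.
For example, the law of a coin of bias $1$ is at most $e^\kappa$ times that of
a coin of bias $e^{-\kappa}$, yet $M$ consecutive ones have probabilities $1$
and $e^{-M\kappa}$. The composition principle in~\cite[\S5]{BFGGHS16} is
stated with a one-sided hypothesis; later treatments assume symmetric
liftings~\cite{BEHSS17,Hsu17}. In our proof, the bound
$1-p'\le e^\kappa(1-p)$ excludes such examples.

The closest argument to ours is that of Cohen, Lyu, Nelson, Sarl\'os and
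Stemmer~\cite[\S2.2]{CLNSS23}. They analyze private testing with one hidden
random parameter that is never refreshed. After shifting that parameter, they
reduce to essentially the coin process used here, and bound its R\'enyi
divergence in terms of the number of ones. The reduction to coins, and the
fact that a bound like Proposition~\ref{prop:coins} holds, should be credited
to them. What we add is the proof through Lemma~\ref{lem:coin}, which needs no
series expansion and no smallness assumption on $\lambda\kappa$, and whose
constant gives exactly the noise level of~\cite{BFGGHS16}. Passing from a
moment of the likelihood ratio to an $(\epsilon,\delta)$ bound, as in the last
lines of the proof of Proposition~\ref{prop:coins}, is standard in
concentrated and R\'enyi privacy~\cite{BS16,Mir17}. Zhu and Wang~\cite{ZW20}
apply R\'enyi privacy to Sparse Vector.

Another approach is the target charging technique of Cohen and
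Lyu~\cite{CL23}, recently refined by Liu et al.~\cite{LCC26}. It splits each
round into a data-independent and a private branch, bounds the number of
private branches by a tail inequality, and then applies a composition theorem.
It handles Between Thresholds without threshold noise, and in that setting
Cohen and Lyu already remove the logarithmic factor from the gap. However, it
effectively charges for $\Omega(\log(1/\delta))$ hits even when $M$ is
smaller, so it does not by itself give Theorem~\ref{thm:main} for all $M$ and
$\delta$.

\section{Concluding remarks}\label{sec:conclusion}

The square-root privacy bound for \ASV{} follows from an inequality about a
single round, with one argument for all $M\ge1$, $N\ge0$ and
$\epsilon,\delta\in(0,1)$. The query noise enters only through
Lemma~\ref{lem:intervals}, so the proof applies to any noise that makes the
two hit probabilities $\epsilon'$-admissible. We have not mechanized the
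proof. It would be interesting to turn Proposition~\ref{prop:coins} into a
loop rule for a relational program logic, so that the program of
Figure~\ref{fig:asv} could be verified as written.

\end{document}
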